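# Unequal Scales Identify Mixtures of Parallel Regressions with a Generic Smooth Error Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of linear regressions with an unspecified error density is known to be identifiable when the slopes are distinct. For parallel lines, and in particular without covariates, existing results use restrictions such as symmetry or separation. We show that unequal component scales can replace these restrictions, for any number of components. We assume that the common error density is smooth and rapidly decreasing, and that it is *primitive*, a property that we prove for normal densities, log-gamma densities and almost every smooth rapidly decreasing density. The true model is then the unique representation with the largest ratio of scales. With at least three components and almost every choice of scales, it is the only nontrivial representation with a smooth rapidly decreasing error and unequal scales on parallel lines. When all lines are parallel and the parameter set is compact, we estimate the number of components consistently, and the parameters and error density at rate $n^{-1/2+\epsilon}$. Without covariates, we obtain a root-$n$ asymptotically normal estimator under an explicit inequality on the proportions and scales. For two components this inequality is sharp.

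## 1 Introduction

Mixtures of regressions describe populations made of several unobserved classes. Let $Z$ be the class label, independent of the covariate $X\in\mathbb R^p$, with $\mathrm{pr}(Z=j)=\pi_j$. In class $j$, let $Y=\mu_j+X^{\rm T}\beta_j+\sigma_j\varepsilon$, where $\varepsilon$ is independent of $(X,Z)$ and has an unspecified density $g$ with mean zero and variance one. Then

$$
f(y\mid x)=\sum_{j=1}^m\frac{\pi_j}{\sigma_j}\,g\Big(\frac{y-\mu_j-x^{\rm T}\beta_j}{\sigma_j}\Big). \tag{1}
$$

Hunter and Young (2012) studied this model with equal scales. Ma, Wang, Xu and Yao (2018) allowed unequal scales. They proved identifiability when the slopes are distinct and the support of $X$ contains an open set.

The slope condition excludes classes that respond to the covariates in the same way but differ in level and variability. It also excludes clustering without covariates. Kitamura and Laage (2018) allow nonlinear regression functions, but point out that their source of identification disappears for parallel curves.

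Other approaches restrict the shape of $g$. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) assume symmetry and equal scales, and characterize identifiability for $m\le3$. Balabdaoui and Butucea (2014) assume a Pólya frequency density. Aragam and Yang (2023) assume separated components with Gaussian convolution errors. Xiang, Yao and Yang (2019) survey the area.

In this paper we use the scales themselves for identification. Consider two equally likely classes, no covariate, and $s=\sigma_2/\sigma_1>1$. The second component is the image of the first under dilation by $s$ about some point $y_*$. This dilation changes the sign of $(-1)^{\lfloor\log_s|y-y_*|\rfloor}$. Hence

$$
E\,(-1)^{\lfloor\log_s|Y-y_*|\rfloor}=0\qquad\text{for every }g .
$$

So unequal scales restrict the observable distribution even when $g$ is unknown. For smooth rapidly decreasing $g$, there are infinitely many such restrictions, whatever the proportions and the number of components. We prove that they determine the model outside a negligible set of error densities, and that the normal density is not exceptional. To our knowledge, this is the first identifiability theorem for (1) that allows parallel, overlapping components and imposes no shape constraint on competing error densities.

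The proofs borrow several classical ideas. Isolating the extreme scale goes back to Teicher (1963), who treated known $g$. Equations linking dilates and translates are familiar from Daubechies and Lagarias (1991). We also use the uncertainty principle of Hardy (1933), the reduction of exponential sums to polynomials in Ritt (1927), and a dimension count in the manner of Sauer, Yorke and Casdagli (1991).

Section 2 gives the identifiability results, the estimators and their asymptotic properties. Section 3 shows by example why the conditions are needed, and Section 4 concludes. All proofs are in the Supplement.

## 2 Mixtures of parallel regressions with unequal scales

### 2.1 Identifiability results

Let $\mathcal S$ be the real Schwartz space, consisting of smooth functions whose derivatives of all orders decay faster than every power. A representation (1) is *admissible* if $g\in\mathcal S$, all $\pi_j>0$, and components with the same slope have different scales. Its *spread* is $\max\{\sigma_j/\sigma_l:\beta_j=\beta_l\}$. When $p=0$, all components count as parallel.

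An affine map $a(u)=\mu+\sigma u$, with *scale* $\sigma>0$, acts on functions by
$$(a\varphi)(y)=\sigma^{-1}\varphi\{(y-\mu)/\sigma\}.$$
Let $\mathcal A$ be the ring of finite formal real linear combinations of such maps, with composition as the product. A *mixing operator* is an element

$$
Q=\sum_{j=1}^m q_ja_j,\qquad q_j>0,\qquad \sigma_1<\dots<\sigma_m . \tag{2}
$$

We say that $Q$ *divides* $P\in\mathcal A$ if $P=QR$ for some $R\in\mathcal A$.

**Definition.** A function $g\in\mathcal S$ is *primitive* if, for every mixing operator $Q$ and all $P_0,P_1,P_2\in\mathcal A$,

$$
P_0g+P_1g'+P_2(yg)'\in Q\mathcal S\quad\Longrightarrow\quad Q\text{ divides }P_0,\ P_1\text{ and }P_2 .
$$

Informally, $g$ contributes no mixture structure of its own. The two derivative terms correspond to infinitesimal changes of location and scale, and are needed only for stability and rates. The action of an affine map $a$ carries the span of $g,g',(yg)'$ to the corresponding span for $ag$. Hence nonzero multiples and affine images of a primitive function are primitive.

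**Theorem 1 (Identifiability).** *Assume that $p=0$ or that the support of $X$ contains an open set. Let two admissible representations give the same conditional distribution, and let the first have a primitive error density. Their numbers of components may differ.*

*(a) The spread of the second is at most that of the first. If the spreads are equal, the representations coincide up to labels.*

*(b) Suppose that, in the first representation, the numbers $\log(\sigma_j/\sigma_1)$, $2\le j\le m$, are linearly independent over $\mathbb Q$, and that it does not consist of exactly two parallel components. If the second has at least two components, the representations coincide up to labels.*

**Remark 1.** By (a), the admissible model with primitive errors is identifiable at every parameter value, including $m$. The independence condition in (b) holds for Lebesgue almost all scales, and the competing density there is any density in $\mathcal S$. One-component competitors must be excluded, because a mixture of parallel lines is also a single regression with a mixed error.

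The next theorem shows that primitivity is typical.

**Theorem 2 (Primitive densities).**

*(a) The functions $r(y)e^{-y^2/2}$, for any nonzero real polynomial $r$, and $\exp(\kappa y-e^y)$, for any $\kappa>0$, are primitive.*

*(b) Let $g_0,e_1,e_2,\ldots\in\mathcal S$, where the closed span of the $e_k$ has finite codimension. Let $\xi_1,\xi_2,\ldots$ be independent random variables with densities, such that $g=g_0+\sum_k\xi_ke_k$ converges in $\mathcal S$ almost surely. Then $g$ is almost surely primitive.*

**Remark 2.** Part (a) covers normal errors, the Hermite series densities of Gallant and Nychka (1987), and logarithms of gamma and Weibull variables. In (b), take any positive standardized density $g_0\in\mathcal S$. Choose compactly supported $e_k$ that are dense among the functions with vanishing moments of orders $0,1,2$, and let $\xi_k$ be uniform on sufficiently short intervals about zero. Then $g$ is a standardized density, as close to $g_0$ as desired. This is the meaning of "almost every density" in this paper.

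These conclusions survive perturbation. Suppose all lines are parallel, and absorb the location and scale of the narrowest component into $g$, which is then no longer standardized. Write

$$
Q_\theta=\sum_{j=1}^m\pi_ja_j,\qquad a_1=\mathrm{id},\qquad 1<\sigma_2<\dots<\sigma_m,\qquad \theta=(\pi_j,\mu_j,\sigma_j)_{j=2}^m,
$$

with positive $\pi_j$ summing to one. Let $\Theta$ be a finite union of compact sets of such parameters, possibly with different $m$. Parameters with different $m$ are assigned distance one.

Let $\|\cdot\|$ be the $L^2$ norm, and let $H_N$ be the Hilbert space with
$$\|\varphi\|_N^2=\|\varphi\|^2+\|y^N\varphi\|^2+\|\varphi^{(N)}\|^2.$$
For an operator (2), consider the inequalities

$$
q_1\sigma_1^{-N-1/2}>\sum_{j>1}q_j\sigma_j^{-N-1/2},\qquad
q_m\sigma_m^{N-1/2}>\sum_{j<m}q_j\sigma_j^{N-1/2}. \tag{3}
$$

They hold for large $N$ and persist as $N$ increases. Fix an integer $N\ge3$ for which they hold throughout $\Theta$.

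**Theorem 3 (Stability).** *Let $\theta_0\in\Theta$ and let $g_0$ be primitive. There are $\delta,C>0$ such that*

$$
|\theta-\tilde\theta|+\|g-\tilde g\|_N\le C\,\|Q_\theta g-Q_{\tilde\theta}\tilde g\|_N \tag{4}
$$

*whenever $\theta,\tilde\theta\in\Theta$ are within $\delta$ of $\theta_0$, $\|g-g_0\|_{N+2}\le\delta$, and $\tilde g\in H_N$. If $\theta_0$ satisfies the conditions of Theorem 1(b) and every point of $\Theta$ has at least two components, then $\tilde\theta$ may be any point of $\Theta$.*

In the last case, identifiability within $\Theta$ holds on a whole neighborhood of $(\theta_0,g_0)$. That neighborhood includes rationally related log-scales, and densities with only finitely many derivatives and moments.

### 2.2 Estimation algorithms

We treat the case in which the covariates give no information about the classes. Suppose that $(X_i,Y_i)$, $1\le i\le n$, are independent observations from

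$$
Y=X^{\rm T}\beta+W,\qquad W\text{ independent of }X,\qquad W\sim f=Q_{\theta_0}g_0 . \tag{5}
$$

Fix $\epsilon\in(0,1/4)$, a kernel $K$ and a bandwidth $h$, and put $K_h(y)=h^{-1}K(y/h)$. The first algorithm is the sample version of Theorem 1(a).

**Algorithm 1.**

1. Compute the least squares slope $\hat\beta$ in a regression with intercept, and set $\hat f(y)=n^{-1}\sum_iK_h(y-Y_i+X_i^{\rm T}\hat\beta)$.
2. For each $\theta\in\Theta$, solve the linear least squares problem $D_n(\theta)=\min_{g\in H_N}\|Q_\theta g-\hat f\|_N$.
3. Among the $\theta$ with $D_n(\theta)\le n^{-1/2+\epsilon}$, choose one with the largest $\sigma_m$. Call it $\tilde\theta$, its number of components $\tilde m$, and the corresponding minimizer $\tilde g$.

When $p=0$, we refine this estimate using sample splitting, as in Schick (1986). Let $w(y)=1+y^{2N}$, and let $L^2_w$ have inner product $\langle\varphi,\chi\rangle_w=\int\varphi\chi w$.

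**Algorithm 2.**

1. Run Algorithm 1 on half of the sample, with $N+2$ in place of $N$.
2. Project each coordinate of $\tilde J=\partial_\theta Q_\theta\tilde g\,|_{\tilde\theta}$ onto the orthogonal complement of $Q_{\tilde\theta}L^2_w$. Call the result $\tilde\psi$, and set $\tilde G=\langle\tilde\psi,\tilde\psi^{\rm T}\rangle_w$.
3. Add to $\tilde\theta$ the average of $\tilde G^{-1}w(Y_i)\tilde\psi(Y_i)$ over the other half.
4. Exchange the halves, and let $\hat\theta$ be the mean of the two estimates.

If a step is undefined, the output is arbitrary. Under the conditions below, this has probability tending to zero.

### 2.3 Asymptotic properties

We use the following assumptions.

- **A1.** Model (5) holds, $\theta_0\in\Theta$, and $g_0$ is a primitive density.
- **A2.** Either $p=0$, or $X$ is bounded with a nonsingular covariance matrix.
- **A3.** $K\in\mathcal S$, its Fourier transform equals one near zero, and $h=n^{-\epsilon/(N+2)}$.

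**Theorem 4.** *Under A1–A3, Algorithm 1 selects the true number of components with probability tending to one, and*
$$
|\tilde\theta-\theta_0|+\|\tilde g-g_0\|_N=O_p(n^{-1/2+\epsilon}).
$$

The first two moments are bounded linear functionals on $H_N$. The standardized intercepts and scales in (1) are therefore estimated at the same rate.

Whether $\epsilon$ can be removed depends on the weight of the narrowest component. Let $J,\psi,G$ be defined as in Algorithm 2, but at $(\theta_0,g_0)$.

**Theorem 5.** *Assume A1 and A3, with $p=0$ and $m\ge2$.*

*(a) If*
$$
\pi_1\sigma_1^{-1/2}>\sum_{j>1}\pi_j\sigma_j^{-1/2}, \tag{6}
$$
*then $G$ is nonsingular and, in distribution,*
$$
\sqrt n(\hat\theta-\theta_0)\to \mathcal N\big(0,\;G^{-1}E\{w(Y)^2\psi(Y)\psi(Y)^{\rm T}\}G^{-1}\big).
$$

*(b) Suppose that $m=2$, (6) fails, $g_0>0$, and $\int(1+y^2)g_0'^2/g_0<\infty$. Then the efficient information for $\theta$ is zero. More precisely, for every $v$, the submodels $t\mapsto(\theta_0+tv,\,g_0+t\varphi)$, with $\varphi\in C_c^\infty$ and $\int\varphi=0$, have arbitrarily small Fisher information at $t=0$.*

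Zero information rules out root-$n$ estimators that are regular along these submodels (Chamberlain, 1986). Thus (6) is the exact threshold for two components.

## 3 Examples

Let $\phi$ be the standard normal density. We omit the rescalings needed to standardize error densities.

**Some error densities must be excluded.** Let $P$ and $U$ be three-term mixing operators with zero locations and the same scales, but different proportions. They commute, so $P(U\phi)=U(P\phi)$. These are different admissible representations with equal spread. Theorem 1 therefore fails for the error density $U\phi$.

**Two parallel components are special.** Let $b$ have scale less than one, so that $b\phi\le C\phi$. For $0<c<1/C$,
$$
(1+c^3b^3)\phi=(1+cb)\{(1-cb+c^2b^2)\phi\},
$$
and the function in braces is positive and belongs to $\mathcal S$. This explains the exception in Theorem 1(b). Part (a) selects the representation on the left.

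**Regularity and unequal scales both matter.** Let $B$ be a sum of $m-1$ affine maps, and let $f$ be a positive density with $Bf\le Cf$. For $0<c<1/(2C)$, the function $\chi=\sum_{k\ge0}(-cB)^kf$ is positive and integrable, and $f=(1+cB)\chi$. This gives a continuum of representations.

If $f$ is a normal mixture and the maps are contractions, $\chi$ has any prescribed finite number of derivatives for small $c$. Hence $N$ in Theorem 3 must depend on $\Theta$. If $f\in\mathcal S$ has a Lipschitz logarithm and the maps are translations, then $\chi\in\mathcal S$ for small $c$. Hence smoothness and rapid decay do not identify the model with equal scales.

## 4 Discussion

Unequal scales entered model (1) to make it more flexible. They also identify it when the slopes cannot, provided the error density is primitive. This identification rests on the common error shape: if every class had its own unspecified density, parallel classes could not be separated.

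Our rates hold at each fixed true distribution. The constants may be large when scales are close, and we have not studied finite-sample performance. Open questions include the exact root-$n$ threshold for $m\ge3$, efficient estimation under (6), and whether other familiar densities, such as the logistic, are primitive.

## Supplement: Proofs

We use the following standard facts about $H_N$, $N\ge1$.

- $\|y^k\varphi^{(l)}\|\le C\|\varphi\|_N$ for $k+l\le N$, and $\bigcap_NH_N=\mathcal S$.
- The embedding $H_N\subset L^2$ is compact.
- Affine maps act on $H_N$ and $L_w^2$ strongly continuously, with locally bounded norms.

Direct differentiation gives

$$
\partial_\mu(a\varphi)=-\sigma^{-1}a\varphi',\qquad \partial_\sigma(a\varphi)=-\sigma^{-1}a(y\varphi)'. \tag{7}
$$

As elements of $H_N$, these derivatives are jointly continuous in $a$ and $\varphi\in H_{N+2}$. We write $\varphi^*(t)=\int e^{ity}\varphi(y)\,dy$, so that $(a\varphi)^*(t)=e^{i\mu t}\varphi^*(\sigma t)$.

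### S.1 Properties of mixing operators

For $l\in\{1,m\}$, the equation $Q\chi=F$ can be written as

$$
\chi=F_l+B_l\chi,\qquad F_l=q_l^{-1}a_l^{-1}F,\qquad B_l=-\sum_{j\ne l}\frac{q_j}{q_l}a_l^{-1}a_j . \tag{8}
$$

All scales in $B_1$ exceed one, and all scales in $B_m$ are below one.

**Lemma 1.** *Let $Q$ range over a compact set of mixing operators satisfying (3), with $N\ge1$.*

*(a) There is a constant $C$ with $\|\chi\|_N\le C\|Q\chi\|_N$ for all such $Q$ and all $\chi\in H_N$.*

*(b) If $\chi\in H_N$ and $Q\chi\in\mathcal S$, then $\chi\in\mathcal S$.*

*(c) If $Q_n\to Q$ and $Q_n\chi_n\to F$ in $H_N$, with $\chi_n\in H_N$, then $F\in QH_N$.*

*If the first inequality in (3) also holds with $N=0$, then (a) and (b) hold with $L_w^2$ in place of $H_N$.*

*Proof.* We have $\|(a\varphi)^{(k)}\|=\sigma^{-k-1/2}\|\varphi^{(k)}\|$. So (3) gives $\kappa<1$ such that

$$
\|(B_1\varphi)^{(k)}\|\le\kappa\|\varphi^{(k)}\|\qquad(k\ge N). \tag{9}
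$$

In particular, $\|\chi^{(N)}\|\le C\|F\|_N$.

Next put $v(y)=|y|^N\min(|y|,L)^k$, where $k\ge0$ and $L\ge1$. Let $b$ have scale $\lambda<1$, and take $\lambda<\lambda'<1$. For large $|u|$ we have $|b(u)|\le\lambda'|u|$, and hence $v\{b(u)\}\le\lambda'^Nv(u)$. Therefore
$$\|v\,b\chi\|\le\lambda^{-1/2}\lambda'^N\|v\chi\|+C\|\chi\|,$$
with $C$ independent of $L$. Apply this to each term of $B_m$, with $\lambda'$ close to $\lambda$. By (3) and (8),

$$
\|v\chi\|\le C\|vF_m\|+C\|\chi\|. \tag{10}
$$

All constants are locally uniform in $Q$.

If (a) fails, there are $Q_n$ and $\chi_n$ with $\|\chi_n\|_N=1$ and $\|Q_n\chi_n\|_N\to0$. Then $\chi_n^{(N)}\to0$ in $L^2$. A subsequence of $\chi_n$ converges in $L^2$, and its limit is a square-integrable polynomial, hence zero. Now (10) with $k=0$ gives $\|\chi_n\|_N\to0$ along this subsequence, a contradiction.

For (b), let $L\to\infty$ in (10) to obtain $y^{N+k}\chi\in L^2$ for every $k$. By (9), the $k$th derivatives of the partial sums of $\sum_iB_1^iF_1$ converge in $L^2$ for every $k\ge N$. For $k=N$ the limit is $\chi^{(N)}$. Thus all derivatives of $\chi$ are in $L^2$, and $\chi\in\mathcal S$.

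For (c), the $\chi_n$ are bounded by (a). A subsequence converges to some $\chi$ weakly in $H_N$ and strongly in $L^2$. Then $Q_n\chi_n\to Q\chi$ in $L^2$.

Under the last assumption, (9) holds for all $k\ge0$, so $\|\chi\|\le C\|F\|$. Together with (10) this gives (a) in $L_w^2$, and the proof of (b) applies starting from $k=0$. ∎

For a triple $T=(P_0,P_1,P_2)\in\mathcal A^3$, write $T\varphi=P_0\varphi+P_1\varphi'+P_2(y\varphi)'$. Multiplication and division by $Q$ are componentwise. The scales of $T$ are those occurring in its entries.

For $m\ge2$, we can divide with remainder using the identity

$$
b=Q\,(q_l^{-1}a_l^{-1}b)-\sum_{j\ne l}\frac{q_j}{q_l}a_ja_l^{-1}b. \tag{11}
$$

With $l=1$, the remainder terms have scales larger than that of $b$, by factors between $\sigma_2/\sigma_1$ and $\sigma_m/\sigma_1$. With $l=m$, their scales are smaller, by factors between $\sigma_m/\sigma_{m-1}$ and $\sigma_m/\sigma_1$. Finitely many applications therefore give $T=QR+S$ in either of two forms.

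- **(D1)** All scales of $S$ lie in $[\sigma_1,\sigma_m)$.
- **(D2)** For a prescribed $L>0$, all scales of $R$ are at most $L$, and all scales of $S$ exceed $\sigma_1L$.

**Lemma 2.** *If $Q$ does not divide $T$, then $V=\{\varphi\in\mathcal S:T\varphi\in Q\mathcal S\}$ is a closed subspace of infinite codimension.*

*Proof.* By Lemma 1, $V$ is the preimage of the closed space $QH_N$ for large $N$, so it is closed. A one-term operator divides everything, so $m\ge2$. By (D1), we may replace $T$ by a nonzero $S$ with scales in $[\sigma_1,\sigma_m)$.

Choose a scale $\sigma$ of $S$. With $s=\sigma t$, the terms of that scale contribute

$$
\{E_0(s)-isE_1(s)\}\varphi^*(s)-sE_2(s)(\varphi^*)'(s) \tag{12}
$$

to $(S\varphi)^*(t)$. Here the $E_k$ are finite sums of exponentials $ce^{i\nu s}$, not all zero. So (12) is a nonzero differential operator of order zero or one with analytic coefficients.

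Choose $I=[s_0,\kappa s_0]\subset(0,\infty)$ on which its leading coefficient does not vanish. Consider the infinite-dimensional space of $\varphi\in\mathcal S$ with $\varphi^*$ supported in $I\cup(-I)$. If $\kappa>1$ is close enough to one, two things hold for every nonzero such $\varphi$.

First, different scales of $S$ contribute on disjoint sets. Since (12) has no nonzero solution supported in $I$, we get $S\varphi\ne0$. Second, the positive part of the support of $(S\varphi)^*$ lies in an interval whose endpoints have ratio less than $\sigma_m/\sigma_1$.

Suppose that $S\varphi=Q\chi$ with $\chi\in\mathcal S$. Then $(Q\chi)^*$ vanishes near infinity. By (8), $M(r)=\sup_{t\ge r}|\chi^*(t)|$ satisfies $M(r)\le CM(\lambda r)$ for large $r$, with $\lambda>1$. Iteration and rapid decay show that $\chi^*$ vanishes near infinity.

The function $(Q\chi)^*$ also vanishes near zero. Since $\sum_jq_j\sigma_j^k>0$, induction on $k$ shows that every derivative of $\chi^*$ vanishes at zero. By (8), $M_0(r)=\sup_{|t|\le r}|\chi^*(t)|$ satisfies $M_0(r)\le CM_0(\lambda r)$ for small $r$, now with $\lambda<1$. Iteration shows that $\chi^*$ vanishes near zero.

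Let $\alpha$ and $\gamma$ be the smallest and largest positive points in the support of $\chi^*$. Near $\alpha/\sigma_m$ and near $\gamma/\sigma_1$, only one term of $(Q\chi)^*$ can be nonzero. Both points are therefore in its support. Their ratio is at least $\sigma_m/\sigma_1$, a contradiction. So our infinite-dimensional space meets $V$ only at zero. ∎

For nonzero $P\in\mathcal A$, let $\rho(P)$ be the ratio of its largest scale to its smallest.

**Lemma 3.** *Let $P_k=Q_kR$ for $1\le k\le d$, where the $P_k$ and $Q_k$ are mixing operators and $R\in\mathcal A$.*

*(a) We have $\rho(P_k)=\rho(Q_k)\rho(R)$. If $\rho(R)=1$, then $R$ has one term.*

*(b) Suppose the scales of all terms of $P_1,\dots,P_d$ together satisfy the independence condition of Theorem 1(b). Then $\rho(R)=1$ if $d\ge2$, or if $P_1$ has at least three terms and $Q_1$ has at least two.*

*Proof.* A product of two nonzero single-scale elements is nonzero, because its term with the largest location cannot cancel. Hence largest scales multiply, and so do smallest scales. If $R$ has one scale, the narrowest term of $P_k$ equals the narrowest term of $Q_k$ times $R$. So $R$ has one term. This proves (a).

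For (b), replace each affine map by the logarithm of its scale. This defines a ring homomorphism $P\mapsto\bar P$ into the group ring of $(\mathbb R,+)$.

Within each $P_k$, take the logarithms of the ratios of the other scales to the smallest. Together these numbers are rationally independent. Extend them to a rational basis of the span of all log-scales in the $P_k$, the $Q_k$ and $R$. After dividing the basis by a suitable integer $\nu$, all the barred elements become Laurent polynomials. Up to a monomial factor,
$$
\bar P_k=c_{k0}+\sum_{i\in I_k}c_{ki}z_i^\nu,
$$
with positive coefficients and disjoint sets $I_k$.

If $d\ge2$, these polynomials are coprime, so $\bar R$ is a monomial.

If $d=1$ and $|I_1|\ge2$, regard $\bar P_1$ as a polynomial in one of its variables. Its constant term is a nonconstant polynomial in the others. That term is squarefree, because a repeated factor would divide a partial derivative, which is a monomial. Eisenstein's criterion shows that $\bar P_1$ is irreducible. Since $\bar Q_1$ is not a monomial, $\bar R$ is one.

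No scale of $P_k$ or $Q_k$ is lost under the homomorphism. In both cases, therefore, $\rho(P_k)=\rho(Q_k)$. ∎

### S.2 Proof of Theorem 1

Group the components by their distinct slopes $\gamma_1,\dots,\gamma_d$. The conditional characteristic function is
$$\sum_k(P_kg)^*(t)\,e^{itx^{\rm T}\gamma_k},$$
where the $P_k$ are mixing operators. By continuity, the two representations agree on the support of $X$. For $t\ne0$, exponentials in $x$ with distinct slopes are linearly independent on every open set. So the representations have the same slopes, and $P_kg=Q_k\tilde g$ for every $k$, where $Q_k$ and $\tilde g$ belong to the second representation. This step is the distinct-slope result of Ma et al. (2018), applied to groups.

Primitivity gives $P_k=Q_kR_k$. Each $Q_k$ is injective on $\mathcal S$ by Lemma 1, so $\tilde g=R_kg$. Hence $(R_k-R_1)g=0$, and primitivity shows that every mixing operator divides $R_k-R_1$. Since $\rho$ is multiplicative, a nonzero element cannot have divisors with arbitrarily large $\rho$. Thus all $R_k$ equal a single $R$.

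By Lemma 3(a), the first spread equals the second times $\rho(R)\ge1$. If $\rho(R)=1$, then $R=cb$ for an affine map $b$. Both $g$ and $\tilde g=cbg$ are standardized densities, so $c=1$ and $b=\mathrm{id}$. This proves (a).

Part (b) follows from Lemma 3(b), or from (a) if $m=1$. ∎

### S.3 Proof of Theorem 2

**Part (a).** We use a simple iteration. Suppose that $M$ decays faster than every power and that, for some $\lambda>1$ and all large $r$,
$$
M(r)\le Ce^{-\omega(r)}+CM(\lambda r),
$$
where $\omega(r)/r$ is eventually positive and nondecreasing. Then

$$
M(r)\le\sum_{k\ge0}C^{k+1}e^{-\lambda^k\omega(r)}=O(e^{-\omega(r)}). \tag{13}
$$

Let $g$ be a nonzero polynomial times $e^{-y^2/2}$. Suppose $Tg=Q\chi$ with $\chi\in\mathcal S$. We may assume $m\ge2$.

Apply (8) with $l=m$, and then (13) to $M(r)=\sup_{|y|\ge r}|\chi(y)|$. This gives $\chi(y)=O(e^{-y^2/(2L^2)})$ for some $L$.

Write $T=QR+S$ as in (D2), with this $L$. Since $S$ has finitely many terms, its scales are at least $\sigma_1L'$ for some $L'>L$. Put $\chi_1=\chi-Rg$, so that $Q\chi_1=Sg$. Choose $L<L_1<L_2<L'$. The bound on the scales of $R$ gives
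$$
\chi_1(y)=O(e^{-y^2/(2L_1^2)}).
$$
The bound on the scales of $S$ gives $(Sg)^*(t/\sigma_1)=O(e^{-L_2^2t^2/2})$. Take Fourier transforms in (8) with $l=1$, and apply (13). We obtain
$$
\chi_1^*(t)=O(e^{-L_2^2t^2/2}).
$$

Hardy's theorem states that $|\varphi(y)|\le Ce^{-\alpha y^2}$ and $|\varphi^*(t)|\le Ce^{-\gamma t^2}$, with $\alpha\gamma>1/4$, force $\varphi=0$. Here $\alpha\gamma=L_2^2/(4L_1^2)>1/4$. So $\chi_1=0$, and $Sg=0$.

Now let $g(y)=\exp(\kappa y-e^y)$. Its transform is $\Gamma(\kappa+it)$. By Stirling's formula, this transform and its derivative are bounded by a polynomial times $e^{-\pi|t|/2}$. Repeat the argument using only the right tail of $\chi$. It gives
$$
\chi_1(y)=O\{\exp(-e^{y/L_1})\}\quad(y\to+\infty),\qquad \chi_1^*(t)=O(e^{-\pi L_2|t|/2}).
$$
For $L_1<L_3<L_2$, Fourier inversion shows that $z\mapsto\chi_1(L_3\log z)$ is bounded and analytic on $\operatorname{Re}z>0$. Along the positive axis it decays faster than every exponential. By the Phragmén–Lindelöf principle it vanishes. Again $Sg=0$.

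It remains to show that $S=0$. In both cases, $g$, $g'$ and $(yg)'$ are linearly independent. Group the terms of $Sg$ by their affine map. Each nonzero group is a nonzero polynomial times $e^{-(y-\mu)^2/(2\sigma^2)}$ in the first case. In the second case it is a nonzero exponential polynomial with real exponents, times $\exp\{-e^{(y-\mu)/\sigma}\}$. As $y\to+\infty$, the group with the largest $\sigma$, and then the largest $\mu$, dominates all the others. Hence there is no nonzero group, and $T=QR$.

**Part (b).** Fix the numbers of terms in $T$ and $Q$. Such pairs are parametrized by $\eta$ in an open subset of some $\mathbb R^d$. Take $\eta_0$ for which $Q_{\eta_0}$ does not divide $T_{\eta_0}$, and choose $N$ satisfying (3) there.

Let $V$ be the corresponding space in Lemma 2. Some $d+1$ of the $e_k$ are linearly independent modulo $V$. Otherwise their closed span would lie in the sum of $V$ and a finite-dimensional space, which is closed and has infinite codimension. Let $E$ be the span of these $d+1$ functions, with a Euclidean norm.

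There are a closed ball $U$ about $\eta_0$ and $c>0$ such that

$$
\|T_\eta e-Q_\eta\chi\|_N\ge c|e|\qquad(\eta\in U,\ e\in E,\ \chi\in H_N). \tag{14}
$$

Indeed, if this failed, Lemma 1(b) and (c) would give a unit vector in $E\cap V$.

Define
$$
\mathcal B_U=\{\varphi\in\mathcal S:T_\eta\varphi\in Q_\eta\mathcal S\text{ for some }\eta\in U\}.
$$
This set is closed, again by Lemma 1.

Fix $\varphi\in\mathcal S$ and $r>0$. Suppose that $e,\tilde e\in E$ have norm at most $r$, and that
$$T_\eta(\varphi+e)=Q_\eta\chi,\qquad T_{\tilde\eta}(\varphi+\tilde e)=Q_{\tilde\eta}\tilde\chi,$$
with $\eta,\tilde\eta\in U$ and $\chi,\tilde\chi\in\mathcal S$. Then
$$
T_{\tilde\eta}(e-\tilde e)-Q_{\tilde\eta}(\chi-\tilde\chi)
=(T_{\tilde\eta}-T_\eta)(\varphi+e)-(Q_{\tilde\eta}-Q_\eta)\chi .
$$
Lemma 1(a), applied with $N+2$, bounds $\|\chi\|_{N+2}$ in terms of $\varphi$, $r$ and $U$. By (7), the right side has $H_N$ norm at most $C|\eta-\tilde\eta|$. By (14), $|e-\tilde e|\le C|\eta-\tilde\eta|$.

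Thus $\{e\in E:|e|\le r,\ \varphi+e\in\mathcal B_U\}$ is a Lipschitz image of a subset of $\mathbb R^d$. It has Lebesgue measure zero in the $(d+1)$-dimensional space $E$. Conditioning on the other $\xi_k$ gives $\mathrm{pr}(g\in\mathcal B_U)=0$.

Over all numbers of terms, countably many such balls cover the pairs for which $Q$ does not divide $T$. Every nonprimitive function lies in one of the corresponding sets $\mathcal B_U$. ∎

### S.4 Proof of Theorem 3

Put $Q=Q_{\theta_0}$ and $J=\partial_\theta Q_\theta g_0|_{\theta_0}$. We first show that

$$
v^{\rm T}J\in Q\mathcal S\quad\Longrightarrow\quad v=0. \tag{15}
$$

There is nothing to prove if $m=1$. Otherwise write $v$ in coordinates $\dot\pi_j,\dot\mu_j,\dot\sigma_j$, with $\sum_j\dot\pi_j=0$ and $\dot\mu_1=\dot\sigma_1=0$. By (7) and primitivity, $Q$ divides each of
$$
\sum_j\dot\pi_ja_j-\frac{\dot\pi_1}{\pi_1}Q,\qquad
\sum_j\frac{\pi_j\dot\mu_j}{\sigma_j}a_j,\qquad
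\sum_j\frac{\pi_j\dot\sigma_j}{\sigma_j}a_j .
$$
None of these contains $a_1$. If one were nonzero, it would have smaller $\rho$ than its divisor $Q$, which is impossible. So $\dot\mu=\dot\sigma=0$, and $\dot\pi$ is proportional to $\pi$. Since $\sum_j\dot\pi_j=0$, we get $v=0$.

Suppose the local assertion fails. Then there are $\theta_n,\tilde\theta_n\to\theta_0$, $g_n\to g_0$ in $H_{N+2}$, and $\tilde g_n\in H_N$, for which the left side $r_n$ of (4) is positive and
$$
\frac{(Q_{\theta_n}-Q_{\tilde\theta_n})g_n}{r_n}+Q_{\tilde\theta_n}\frac{g_n-\tilde g_n}{r_n}\to0\quad\text{in }H_N .
$$
Along a subsequence, $(\theta_n-\tilde\theta_n)/r_n\to v$, and the first term tends to $v^{\rm T}J$. Lemma 1(b) and (c) give $v^{\rm T}J\in Q\mathcal S$, so $v=0$. Lemma 1(a) then gives $\|g_n-\tilde g_n\|_N/r_n\to0$. This contradicts the definition of $r_n$.

For the global assertion, put $f=Qg_0$. If $f\in Q_{\tilde\theta}H_N$, then Lemma 1(b), primitivity and Lemma 3 give $Q=Q_{\tilde\theta}R$ with a one-term $R$. The normalization then forces $\tilde\theta=\theta_0$.

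By compactness and Lemma 1(c), there is $c>0$ with $\|f-Q_{\tilde\theta}\tilde g\|_N\ge c$ whenever $|\tilde\theta-\theta_0|\ge\delta$. Shrink the neighborhood for $(\theta,g)$ so that $\|Q_\theta g-f\|_N\le c/2$. For such $\tilde\theta$, the norm $\Delta$ on the right of (4) is at least $c/2$. By Lemma 1(a), the left side is at most $C(1+\Delta)$, and hence at most $C'\Delta$. ∎

### S.5 Proof of Theorem 4

The minimum defining $D_n$ is attained, by Lemma 1(a). The weak compactness argument in Lemma 1(c) shows that $D_n$ is lower semicontinuous. So step 3 maximizes over a compact set.

We bound $\hat f-f$ in three parts.

- The bias $K_h*f-f$ has Fourier transform $\{K^*(ht)-1\}f^*(t)$, supported in $|t|\ge c/h$. Its $H_N$ norm is $O(h^k)$ for every $k$.
- If the $W_i$ were observed, the stochastic error would have mean square at most $n^{-1}E\|K_h(\cdot-W)\|_N^2=O(n^{-1}h^{-2N-1})$.
- We have $\hat\beta-\beta=O_p(n^{-1/2})$ and $\|K_h'(\cdot-u)\|_N\le Ch^{-N-3/2}(1+|u|)^N$. So using residuals adds $O_p(n^{-1/2}h^{-N-3/2})$.

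By A3, $\|\hat f-f\|_N=o_p(n^{-1/2+\epsilon})$. With probability tending to one, $\theta_0$ is therefore accepted in step 3, and

$$
\rho(Q_{\tilde\theta})\ge\rho(Q_{\theta_0}),\qquad \|Q_{\tilde\theta}\tilde g-f\|_N\le2n^{-1/2+\epsilon}. \tag{16}
$$

Consider any sequence satisfying (16), and a limit point $\theta$ of its parameters. By Lemma 1, $Q_{\theta_0}g_0\in Q_\theta\mathcal S$. So $Q_{\theta_0}=Q_\theta R$. Lemma 3(a) and (16) show that $R$ has one term, and the normalization gives $\theta=\theta_0$.

Hence $\tilde\theta\to\theta_0$ in probability, which includes consistency of $\tilde m$. The rate follows from (16) and (4). ∎

### S.6 Proof of Theorem 5

**Part (a).** By (6) and Lemma 1, $Q_\theta$ is bounded below on $L^2_w$, uniformly for $\theta$ near $\theta_0$. Its adjoint is
$$Q_\theta^\dagger\varphi(u)=w(u)^{-1}\sum_j\pi_j(w\varphi)\{a_j(u)\}.$$
Both operators are locally bounded and strongly continuous in $\theta$. The same is therefore true of the projection
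$$
\Pi_\theta=I-Q_\theta(Q_\theta^\dagger Q_\theta)^{-1}Q_\theta^\dagger .
$$
Theorem 4, applied with $N+2$, gives $\tilde J\to J$ in $L^2_w$ in probability. Hence $\tilde\psi\to\psi$ in $L^2_w$ and $\tilde G\to G$, in probability.

If $v^{\rm T}\psi=0$, then $v^{\rm T}J\in Q_{\theta_0}L_w^2$. Lemma 1(b) and (15) give $v=0$. So $G$ is nonsingular.

Condition on the first half of the sample. Since $\tilde\psi$ is orthogonal to $Q_{\tilde\theta}g_0$, a Taylor expansion gives
$$
E\{w(Y)\tilde\psi(Y)\}=\langle\tilde\psi,(Q_{\theta_0}-Q_{\tilde\theta})g_0\rangle_w
=\tilde G(\theta_0-\tilde\theta)+O_p(n^{-1+2\epsilon}).
$$
The remainder is bounded by a multiple of $|\tilde\theta-\theta_0|(|\tilde\theta-\theta_0|+\|\tilde g-g_0\|_{N+2})$. It is $o_p(n^{-1/2})$ because $\epsilon<1/4$.

The conditional second moment of $w(Y)(\tilde\psi-\psi)(Y)$ is at most $\sup(wf)\,\|\tilde\psi-\psi\|_w^2=o_p(1)$. Also $w(Y)\psi(Y)$ has mean zero and finite variance. Averaging the two halves gives
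$$
\hat\theta-\theta_0=\frac1n\sum_{i=1}^nG^{-1}w(Y_i)\psi(Y_i)+o_p(n^{-1/2}).
$$
The central limit theorem completes the proof of (a).

**Part (b).** The score of the stated submodel is $(v^{\rm T}J+Q_{\theta_0}\varphi)/f$. By (7) and the integrability assumption, $v^{\rm T}J/f$ is a mean-zero element of $L^2(f)$. It suffices to show that the functions $Q_{\theta_0}\varphi/f$ are dense among all such elements.

Let $\zeta\in L^2(f)$ have mean zero and be orthogonal to all of them. Then $\pi_1\zeta(u)+\pi_2\zeta\{a_2(u)\}$ is almost everywhere constant. Integration against $g_0$ shows that the constant is zero.

Let $u_*$ be the fixed point of $a_2$. For $k\in\mathbb Z$, let $I_k$ be the Lebesgue integral of $\zeta^2$ over $\sigma_2^{-k-1}<|u-u_*|\le\sigma_2^{-k}$. A change of variables gives
$$
I_k=\sigma_2(\pi_1/\pi_2)^2I_{k+1}\le I_{k+1},
$$
because (6) fails. Since $f$ is positive and continuous, $\zeta$ is locally square integrable, so $I_k\to0$ as $k\to\infty$. Hence every $I_k$ is zero, and $\zeta=0$. ∎
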